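\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}\newcommand{\Pp}{\mathbb P}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Cov}{\operatorname{Cov}}\newcommand{\Var}{\operatorname{Var}}\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\TV}{d_{\rm TV}}\newcommand{\ind}{\mathbf 1}\newcommand{\cK}{\mathcal K}\newcommand{\Ap}{\mathsf A}
\title{Agnostic Learning of Rare Convex Sets from\\ Satisfying Assignments under Log-Concave Measures}
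\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

\begin{abstract}
We give a polynomial-time agnostic algorithm for learning convex sets of bounded intrinsic dimension from their satisfying assignments. The background is any log-concave law $P$ on $\R^d$, accessed through its density, and the data come from an arbitrary law $D$. Suppose that $D$ is within total variation distance $\OPT$ of $P$ conditioned on a convex set that depends on $k$ linear functionals. For fixed $k$, the algorithm runs in time $\poly(d/\varepsilon)$ and returns a set whose conditional law is within $O(\OPT\log^4(e/\OPT))+\varepsilon$ of $D$. It uses no negative examples and no membership queries, and neither its error nor its running time depends on the probability of the set. Under general log-concave backgrounds, polynomial time was previously known for a single halfspace without noise. The main geometric result is a robust densifier: a convex program over trace-one matrices produces a convex region that contains almost all of the target, and in which the target has inverse-polynomial mass. Inside this region we grow a decision tree. Its splits come from a filtered difference of second moments and from random contractions of robustly estimated cumulants.
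\end{abstract}

\section{Introduction}
Learning a set from random points inside it is a basic problem of unsupervised learning. In the model of De, Diakonikolas, and Servedio \cite{dds15}, a known background law $P$ is conditioned on an unknown set $K$. The learner sees samples from $P\mid K$ and must approximate this law in total variation. Errors are thus measured relative to $P(K)$, which may be exponentially small. Samples from $P$ may never meet $K$, and a classifier of small absolute error may say nothing about it.

For log-concave backgrounds, Canonne, De, and Servedio \cite{cds20} give a polynomial-time algorithm when $K$ is one halfspace, and prove cryptographic hardness for general quadratic threshold functions. Their algorithm assumes noiseless samples. Two questions remain. Can several halfspaces be learned in polynomial time? Can one tolerate a noise rate independent of the dimension and of $P(K)$? To our knowledge, the first was open for two halfspaces without noise, and the second was open for one halfspace. We answer both affirmatively, for all convex sets of bounded intrinsic dimension.

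Let $\cK_{d,k}$ consist of the sets $\{x\in\R^d:Wx\in K_0\}$, where $W\in\R^{k\times d}$ and $K_0\subseteq\R^k$ is closed and convex. It includes every intersection of $k$ affine halfspaces. For a law $D$ on $\R^d$, set
\[
 \OPT=\inf\{\TV(D,P\mid K):K\in\cK_{d,k},\ P(K)>0\}.
\]

\begin{theorem}[Arbitrary mass]\label{thm:main}
For every $k$ there are a constant $C_k$ and a randomized algorithm with the following guarantee. Let $P$ have a log-concave density on $\R^d$, let $D$ be any law on $\R^d$, and let $\varepsilon,\delta\in(0,1/2)$. Given iid samples from $D$ and evaluations of a fixed positive multiple of the density, the algorithm returns a set $\widehat K$ such that
\[
 \TV(D,P\mid\widehat K)\le C_k\OPT\log^4(e/\OPT)+\varepsilon
\]
with probability at least $1-\delta$. It uses $(2d/\varepsilon)^{C_k}\poly(\log(1/\delta))$ samples, evaluations, and operations.
\end{theorem}

The first term is zero when $\OPT=0$. The output is a decision tree with linear tests, intersected with two convex quadratic constraints. One can test membership in $\widehat K$, and sample approximately from $P\mid\widehat K$, in polynomial time. If the target is not too rare, unlabeled samples can replace the density.

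\begin{corollary}[Unknown background]\label{cor:pu}
Let $P$ be an unknown log-concave law, and let $K\in\cK_{d,k}$ satisfy $P(K)\ge\alpha_0$ and $\TV(D,P\mid K)\le\eta$ for given $\alpha_0,\eta\in(0,1)$. From iid samples of $P$ and $D$ one can compute, with probability at least $1-\delta$, a set with
\[
 P(\widehat K\triangle K)\le C_k\,\eta\log^4\bigl(e/(\eta\alpha_0)\bigr)\,P(K),
\]
using $(2d/(\eta\alpha_0))^{C_k}\poly(\log(1/\delta))$ samples and operations.
\end{corollary}

\paragraph{Computational model.}
We work with real arithmetic and allow elementary functions, Gaussian and uniform random numbers, symmetric eigendecompositions, and approximate solution of polynomial-size semidefinite programs. Bit lengths are not analyzed. Constants depending on $k$ are built into the algorithm. Each subroutine is stopped at its polynomial budget, including on inputs that violate its hypotheses.

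\paragraph{Proof overview and related work.}
The first step is a densifier in the sense of \cite{dds15}: a region that contains nearly all of $K$ and is not much heavier. We normalize $Q=P\mid K$ robustly and minimize
\[
 M\longmapsto\log\int\exp\bigl(-\lambda\sqrt{1+z^TMz}\bigr)\,dP(z)
\]
over positive-semidefinite matrices of trace one. The objective is convex in $M$ and the integrand is log-concave in $z$, so stochastic gradients can be sampled. The integral is $O(P(K))$ at the normalized projection onto the relevant subspace. The trace constraint makes $z^TMz$ small under $Q$ for every feasible $M$. Zheng \cite{zheng26} combines robust normalization with a different convex objective to balance one halfspace of inverse-polynomial mass from labeled data. We use the normalization lemma and two elementary estimates of that paper, as well as its log-concave extrapolation across the target boundary.

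The second step grows a decision tree with a potential of the type introduced by Kearns and Mansour \cite{km99}. In each cell, the positive class is log-concave and can be sampled with noise. The negative class is available only as a difference of two measures. If it has a large second moment in some direction, we find such a direction after filtering the data against the background moments; filters of this kind appear in \cite{dks18}. Otherwise a constant number of approximate supporting halfspaces of $K$ separate the classes. We recover these from the positive class alone. A linear functional that is bounded above cannot be nearly Gaussian, so it correlates with a cumulant tensor of bounded order. We extract a direction by random contraction, as in tensor decomposition \cite{bks15,mss16}. The required tensor bounds come from Appell polynomials and the Poincar\'e inequality, a combination used in \cite{ll22} and in recent work on the Kannan--Lov\'asz--Simonovits conjecture \cite{bk26,lz26}.

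Recursive partitions into log-concave cells are used by Diakonikolas, Kane, and Ma \cite{dkm26}. From labeled examples, they learn functions of $k$ halfspaces to absolute error $(1+c)\OPT+\varepsilon$ in time $\poly(d)2^{\poly(\log(1/\varepsilon))}$, for fixed $k$ and $c$. Work on unknown truncation \cite{ktz19,lmz24} also estimates the parameters of the background, but assumes noiseless samples and a lower bound on $P(K)$. If the background is only known to be smooth relative to a Gaussian, learning intersections of halfspaces from positive examples has statistical query complexity $d^{\Omega(\log(k/\varepsilon))}$ \cite{dikm26}. Our results assume access to the background itself.

\section{Log-concave geometry and robust primitives}\label{sec:prelim}
We fix $k$ and may assume $k\le d$. Constants $c,C>0$ may depend on $k$ and on parameters declared fixed, and their values vary between occurrences. In expressions such as $d^C$ and $\log d$, read $d$ as $\max\{d,2\}$. In any affine coordinates, a member of $\cK_{d,k}$ has the form $\Pi^{-1}(K_0)$ for an orthogonal projection $\Pi$ of rank $k$.

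For finite measures $\mu,\nu$ charging $A$, write $|\mu-\nu|$ for the variation measure. Then
\begin{equation}\label{eq:conditional}
 \TV(\mu\mid A,\nu\mid A)\le|\mu-\nu|(A)/\nu(A).
\end{equation}
For sets of positive probability,
\begin{equation}\label{eq:sets}
 \TV(P\mid K,P\mid K')=1-\frac{P(K\cap K')}{\max\{P(K),P(K')\}},
\end{equation}
and the distance is attained on the lighter of $K,K'$. If this distance is $t$, then $t\le P(K\triangle K')/P(K)$, and $P(K\triangle K')\le4tP(K)$ when $t\le1/2$.

Log-concavity is preserved by affine images and by conditioning on convex sets. Borell's lemma \cite{borell74} gives, for a log-concave $Z$ and any matrix $U$,
\begin{equation}\label{eq:borell}
 \Pp\bigl(\norm{UZ}>t(\E\norm{UZ}^2)^{1/2}\bigr)\le Ce^{-ct}.
\end{equation}
Call a log-concave law \emph{normalized} if
\[
 \norm{\E Z}\le r,\qquad \tfrac12I\preceq\Cov Z\preceq2I.
\]
Then $\E ZZ^T\preceq3I$. Here $r=r(k)\le1/40$ is chosen so small that the standard fixed-dimensional density bounds \cite{lv07} give, for the density $q$ of every rank-$k$ orthogonal projection,
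\begin{equation}\label{eq:core}
 c\le q(y)\le C\qquad(\norm y\le r).
\end{equation}

\begin{lemma}[Restrictions and intervals {\cite{lv07}, \cite[Lemmas 2.1 and 2.2]{zheng26}}]\label{lem:elementary}
\emph{(a)} A halfspace containing the mean of a normalized law has probability at least $1/e$. The conditional law has mean of norm at most $C$ and covariance between $cI$ and $CI$.
\emph{(b)} A log-concave law on $\R$ with mass at least $1/2$ in $[-t,t]$ has second moment at most $C(t)$.
\end{lemma}

We use the dimension-free Poincar\'e inequality conjectured by Kannan, Lov\'asz, and Simonovits, in the explicit form proved in \cite{bk26}. For every log-concave $Z$ and every polynomial $g$,
\begin{equation}\label{eq:poincare}
 \Var g(Z)\le25\norm{\Cov Z}_{\rm op}\E\norm{\nabla g(Z)}^2.
\end{equation}
We also need two known robust estimators. The first rests on the algorithm of Kothari and Steurer \cite{ks17} and a variance bound of Letwin. Both tolerate a fraction of replaced samples, which covers total variation noise by coupling.

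\begin{lemma}[Robust normalization {\cite[Lemma 3.1]{zheng26}}]\label{lem:normalize}
There is a constant $\gamma_0>0$ with the following property. From $\poly(d)$ samples of a law within distance $\gamma_0$ of a full-dimensional log-concave law $\nu$, a polynomial-time algorithm finds, with probability at least $1/2$, affine coordinates in which $\nu$ is normalized.
\end{lemma}

\begin{lemma}[Robust mean {\cite{dkklms17}}]\label{lem:mean}
Let $\nu$ be a law on $\R^m$ with covariance at most $BI$, and let $\gamma$ be below a universal constant. From $\poly(m/\gamma)$ samples of a law within distance $\gamma$ of $\nu$, a polynomial-time algorithm estimates the mean of $\nu$ to Euclidean error $C\sqrt{B\gamma}$ with probability at least $1/2$.
\end{lemma}

\section{A robust densifier}\label{sec:densifier}
In this section we assume exact samples from the explicit log-concave laws that arise. Section~\ref{sec:sampling} obtains them from density evaluations.

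\begin{theorem}[Densification]\label{thm:densify}
Let $K\in\cK_{d,k}$, $p=P(K)>0$, and $Q=P\mid K$. Suppose that $\TV(D,Q)\le\eta$, where $\eta$ is given and below a small constant. In time $\poly(d,\log(1/\eta))$ one can compute a convex set $\Omega$ such that, with probability at least $2/5$,
\[
 Q(\Omega)\ge1-\eta,\qquad P(\Omega)\le\eta^{-C}p.
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:normalize}, suppose that it succeeds, and use its coordinates. Write $K=\Pi^{-1}(K_0)$. Let $h$ be the density of $\Pi Z$ under $P$, divided by $p$. It is log-concave, and the density of $\Pi Z$ under $Q$ is $h\ind_{K_0}$. By~\eqref{eq:core}, $c\le h\le C$ on the ball of radius $r$. For $\norm y>r$, concavity of $\log h$ on $[0,y]$ gives
\[
 h(y)\le h(0)\left(\frac{h(ry/\norm y)}{h(0)}\right)^{\norm y/r}.
\]
Hence $h(y)\le Ce^{\beta\norm y}$ everywhere, with $\beta$ depending only on $k$. Put
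\[
 \lambda=(\beta+1)\sqrt k,\qquad L=C\log(1/\eta),\qquad\rho=L\sqrt d.
\]
On $\mathcal M=\{M\succeq0:\tr M=1\}$, define
\[
 F(M)=\int_{\norm z\le\rho}\exp\bigl(-\lambda\sqrt{1+z^TMz}\bigr)\,dP(z).
\]
The matrix $\Pi/k$ is feasible, and
\begin{equation}\label{eq:witness}
 F(\Pi/k)\le p\int_{\R^k}h(y)e^{-(\beta+1)\norm y}\,dy\le Cp.
\end{equation}

The exponent in $F$ is convex in $M$, so $\log F$ is convex by H\"older's inequality. It is concave in $z$, so the probability measure $P_M$ obtained by normalizing the integrand is log-concave. Moreover,
\[
 \nabla\log F(M)=\E_{P_M}\left[-\frac{\lambda ZZ^T}{2\sqrt{1+Z^TMZ}}\right].
\]
The random matrix has Frobenius norm at most $\lambda\rho^2/2$, and $\mathcal M$ has diameter at most $\sqrt2$. After $\lceil100\lambda^2\rho^4\rceil$ steps of projected stochastic gradient descent, the average iterate $M$ therefore has expected suboptimality at most $1/10$ for $\log F$. By Markov's inequality and~\eqref{eq:witness}, $F(M)\le Cp$ with probability at least $9/10$. Return
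\[
 \Omega=\{z:\norm z\le\rho,\ z^TMz\le L^2\}.
\]
Since $\E_Q\norm Z^2\le3d$ and $\E_QZ^TMZ\le3$, inequality~\eqref{eq:borell} gives $Q(\Omega)\ge1-\eta$ when the constant in $L$ is large enough. Finally, $P(\Omega)\le e^{\lambda(1+L)}F(M)\le\eta^{-C}p$.
\end{proof}

The data enter this construction only through the normalization, which needs constant accuracy. This is why the tolerated noise rate is independent of $d$ and $p$.

\section{Cumulants at a fixed order}\label{sec:cumulants}
Fix $B$ and an order $j$. Let $Z$ be log-concave with $\Cov Z\preceq BI$, and put $\Lambda(s)=\log\E e^{s^TZ}$. The symmetric cumulant and Appell tensors are defined by the expansions at zero
\[
 \Lambda(s)=\sum_{i\ge1}\frac{\ip{\kappa_i}{s^{\otimes i}}}{i!},\qquad
 e^{s^Tz-\Lambda(s)}=\sum_{i\ge0}\frac{\ip{\Ap_i(z)}{s^{\otimes i}}}{i!}.
\]
A \emph{flattening} of a tensor is the matrix obtained by dividing its modes into two nonempty groups. Write $\norm T_\flat$ for the largest operator norm of a flattening of $T$. Then $\norm T_\flat\le\norm T_F$.

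\begin{lemma}[Dimension-free tensor bounds]\label{lem:flatten}
For $i\le j$ and every tensor $T$ of order $i$,
\begin{equation}\label{eq:appell}
 \E\ip T{\Ap_i(Z)}^2\le C\norm T_F^2.
\end{equation}
If $j\ge2$, then $\norm{\kappa_j}_\flat\le C$.
\end{lemma}
\begin{proof}
We may take $T$ symmetric. The generating function shows that $\Ap_0=1$, that $\E\Ap_i(Z)=0$ for $i\ge1$, and that
\[
 \partial_l\ip T{\Ap_i(z)}=i\ip{T(e_l,\cdot)}{\Ap_{i-1}(z)}.
\]
Induction with~\eqref{eq:poincare} bounds the left side of~\eqref{eq:appell} by $(25B)^i(i!)^2\norm T_F^2$.

View tensors as vectors, and let $G_{il}=\E[\Ap_i(Z)\Ap_l(Z)^T]/(i!\,l!)$. By~\eqref{eq:appell} and Cauchy--Schwarz, $\norm{G_{il}}_{\rm op}\le C$ for $i,l\le j$. Multiplying two generating functions and taking expectations gives
\[
 \Lambda(s+t)-\Lambda(s)-\Lambda(t)
 =\log\Bigl(1+\sum_{i,l\ge1}\ip{s^{\otimes i}}{G_{il}t^{\otimes l}}\Bigr).
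\]
Compare the terms of bidegree $(i,l)$, where $i,l\ge1$ and $i+l=j$. On the left we get $\ip{\kappa_j}{s^{\otimes i}\otimes t^{\otimes l}}/(i!\,l!)$. On the right we get a finite linear combination, with coefficients independent of $d$, of terms
\[
 \ip{s^{\otimes i}}{(G_{i_1l_1}\otimes\dots\otimes G_{i_ml_m})t^{\otimes l}}.
\]
Tensor powers span the symmetric tensors. Thus the $(i,l)$ flattening of $\kappa_j/(i!\,l!)$ is the same combination of Kronecker products, composed on both sides with the orthogonal projections onto symmetric tensors. Operator norms multiply under Kronecker products, which proves the bound.
\end{proof}

\begin{lemma}[Robust cumulants]\label{lem:robustcumulant}
Let $\gamma$ be a sufficiently small constant. From samples of a law within distance $\gamma$ of that of $Z$, one can compute in time $d^C$ a symmetric tensor satisfying $\norm{\widehat\kappa_j-\kappa_j}_F\le C\sqrt\gamma$ with probability at least $2^{-j}$. The constant in the error bound is independent of $\gamma$.
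\end{lemma}
\begin{proof}
Suppose inductively that $\norm{\widehat\kappa_i-\kappa_i}_F\le C\sqrt\gamma\le1$ for $i<j$. Put $\widehat\Lambda(s)=\sum_{1\le i<j}\ip{\widehat\kappa_i}{s^{\otimes i}}/i!$. Let $Y(z)$ be the $j$th derivative tensor of $e^{s^Tz-\widehat\Lambda(s)}$ at $s=0$, which the learner can compute. Let $E_i$ be the $i$th derivative tensor of $e^{\Lambda-\widehat\Lambda}$ at zero. Frobenius norms multiply under tensor products and do not increase under symmetrization. Hence
\[
 E_0=1,\qquad\norm{E_i}_F\le C\sqrt\gamma\quad(1\le i<j),\qquad
 \norm{E_j-\kappa_j}_F\le C\sqrt\gamma.
\]
The product rule gives
\[
 Y(z)=E_j+\sum_{i=1}^j\binom ji\operatorname{Sym}\bigl(\Ap_i(z)\otimes E_{j-i}\bigr).
\]
Therefore $\E Y(Z)=E_j$, and~\eqref{eq:appell} gives $\Cov Y(Z)\preceq CI$. Apply Lemma~\ref{lem:mean} to the transformed samples in dimension $d^j$, and symmetrize the result.
\end{proof}

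\section{Recovering valid inequalities}\label{sec:valid}
We now find, from noisy samples of a log-concave law, approximations to the linear inequalities that hold on its support. A success probability of $d^{-C}$ is enough, because the resulting splits will be tested.

\begin{lemma}[A correlated direction]\label{lem:direction}
Fix $j\ge3$ and $0<\beta\le B$. Given a symmetric tensor $T$ of order $j$ with $\norm T_\flat\le B$, a polynomial-time algorithm returns a random unit vector $u$ such that
\[
 \Pp(u^Tw\ge c)\ge d^{-C}
\]
for every unit vector $w$ with $|T(w,\dots,w)|\ge\beta$.
\end{lemma}
\begin{proof}
Draw independent $y_1,\dots,y_{j-2}\sim N(0,s^{-2}I)$, where $s=C_1\sqrt{\log d}$. Form the symmetric matrix $M=T(y_1,\dots,y_{j-2},\cdot,\cdot)$. Return a uniformly random member of an orthonormal eigenbasis, with a random sign.

First analyze the shifted inputs $y_i=w+g_i/s$, with $g_i$ standard Gaussian. Let $U$ be a tensor of order between $3$ and $j$. Clearly $\norm{U(w,\cdot)}_\flat\le\norm U_\flat$. Each flattening of $U(g,\cdot)$ is a Gaussian series $\sum_lg_lU_l$. The quantities $\norm{\sum_lU_lU_l^T}_{\rm op}$ and $\norm{\sum_lU_l^TU_l}_{\rm op}$ are squared norms of flattenings of $U$. The matrix Gaussian series inequality \cite[Theorem 4.1.1]{tropp15} therefore gives
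\[
 \E\norm{U(g,\cdot)}_\flat\le C\sqrt{\log d}\,\norm U_\flat.
\]
Put $M_0=T(w,\dots,w,\cdot,\cdot)$. Expanding $M$ multilinearly and contracting one mode at a time yields
\[
 \E\norm{M-M_0}_{\rm op}\le B\bigl((1+C/C_1)^{j-2}-1\bigr)\le\beta/8
\]
for large $C_1$. So the event $\norm{M-M_0}_{\rm op}\le\beta/4$ has probability at least $1/2$ under the shifted law. The likelihood ratio of the shifted law to the actual law has second moment $e^{(j-2)s^2}$. By Cauchy--Schwarz, the event has actual probability at least $\frac14e^{-(j-2)s^2}\ge d^{-C}$.

Suppose that the event holds. The matrix $M_0$ is the image of the unit vector $w^{\otimes(j-2)}$ under a flattening, so $\norm{M_0}_F\le B$. By Weyl's inequality, at most $16B^2/\beta^2$ eigenvalues of $M$ exceed $\beta/2$ in absolute value. Also $|w^TMw|\ge3\beta/4$ and $\norm M_{\rm op}\le2B$. The corresponding eigenvectors thus satisfy $\sum_u(u^Tw)^2\ge\beta/(8B)$, and one has $(u^Tw)^2\ge\beta^3/(128B^3)$. It is returned with the correct sign with probability $1/(2d)$.
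\end{proof}

\begin{proposition}[Valid inequalities]\label{prop:valid}
Fix $B,\omega>0$. There are a constant $\gamma>0$ and an algorithm running in time $d^C$ with the following guarantee. Given samples of a law within distance $\gamma$ of a normalized law $\nu$, it returns a random vector $\widehat v$ such that
\[
 \Pp(\norm{\widehat v-v}\le\omega)\ge d^{-C}
\]
for every $v$ with $\norm v\le B$ and $\nu(v^TZ\le1)=1$.
\end{proposition}
\begin{proof}
Start from $\widehat v=0$. We describe a step that shortens the residual $w=v-\widehat v$ whenever $\omega<\norm w\le B$. Condition on
\[
 H=\{z:\widehat v^Tz\ge-\norm{\widehat v}\}.
\]
This set contains the mean of $\nu$. By Lemma~\ref{lem:elementary}(a), $\nu\mid H$ has bounded mean and covariance between $cI$ and $CI$. By~\eqref{eq:conditional}, rejection supplies samples from a law within distance $2e\gamma$ of it. The residual is itself a valid inequality for $\nu\mid H$, since
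\[
 w^TZ\le1+\norm{\widehat v}\le1+2B.
\]
Thus, under $\nu\mid H$, the variable $Y=w^TZ/\norm w$ has bounded mean, has variance in $[c,C]$, and is at most $(1+2B)/\omega$.

There are constants $j_0,\beta>0$ such that every such variable has a cumulant of some order $3\le j\le j_0$ with absolute value at least $2\beta$. Otherwise some sequence of such variables would have convergent means and variances, with every higher cumulant tending to zero. By the method of moments it would converge in law to a nondegenerate Gaussian, contrary to the common upper bound.

Guess $j$, and estimate the $j$th cumulant tensor of $\nu\mid H$ to Frobenius error $\beta$ by Lemma~\ref{lem:robustcumulant}. This is possible for small $\gamma$. By Lemma~\ref{lem:flatten}, the estimate meets the hypotheses of Lemma~\ref{lem:direction} at $w/\norm w$. With probability at least $d^{-C}$, we obtain a unit $u$ with $u^Tw\ge c_1\norm w$, for a constant $c_1>0$. Add $c_1\omega u$ to $\widehat v$. Then
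\[
 \norm{w-c_1\omega u}^2\le\norm w^2-c_1^2\omega^2.
\]
At most $m=\lceil B^2/(c_1\omega)^2\rceil$ consecutive successful steps bring the residual to length at most $\omega$. Run $m$ steps with fresh samples, and return one of the $m+1$ iterates at random.
\end{proof}

\section{Splitting a cell}\label{sec:split}
In this section and the next, $R$ is a log-concave law, $K\in\cK_{d,k}$, and $\alpha=R(K)>0$. We have samples from $R$ and from a law $D'$, and we are given $\widehat\alpha\in(0,1]$. Define the finite measures
\[
 R^+=R(\,\cdot\cap K),\qquad S=\widehat\alpha D',\qquad N=|S-R^+|.
\]
A \emph{cell} is an intersection of finitely many open or closed halfspaces. For a cell $A$, write
\[
 a=R(A\cap K),\qquad b=R(A\setminus K),\qquad n=N(A).
\]
The observable versions of $a$ and $b$ are $\bar a=S(A)$ and $\bar b=(R(A)-S(A))_+$. They satisfy $|\bar a-a|\le n$ and $|\bar b-b|\le n$. For an exponent $\sigma$ chosen below, the potential of the cell is
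\[
 \Psi(A)=(\bar a\bar b)^\sigma.
\]

\begin{proposition}[Splitting]\label{prop:split}
There are constants $J,C_*,c_*>0$ and $\sigma\in[1/4,1/2)$ with the following property. Let $\tau$ be below a small constant, put $\ell=\log(1/\tau)$, and suppose that
\begin{equation}\label{eq:active}
 \min\{a,b\}\ge\max\{\tau,\ C_*\ell^4n\}.
\end{equation}
Using $(d/\tau)^C$ samples, operations, and tests of membership in $A$, one can list partitions of $A$ into at most $J+1$ cells so that, with probability at least $d^{-C}$, one of them satisfies
\begin{equation}\label{eq:gain}
 \sum_i\Psi(A_i)\le(1-c_*/\ell^3)\Psi(A).
\end{equation}
\end{proposition}

We first set up the proof. Let $\nu_+=R\mid(A\cap K)$ and $\nu_-=R\mid(A\setminus K)$, and put $\xi=n/\min\{a,b\}\le1/(C_*\ell^4)$. The constant $C_*$ is chosen last. The law $\nu_+$ is log-concave, and $D'\mid A$ is within distance $\xi$ of it by~\eqref{eq:conditional}. Both $R(A)$ and $D'(A)$ are at least $\tau/2$, so rejection sampling is efficient. Apply Lemma~\ref{lem:normalize}. For the rest of the section, assume that it succeeds and use coordinates in which $\nu_+$ is normalized.

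The next lemma estimates the second moments of the negative class without sampling from it. It remains accurate when $b$ is much smaller than $a$.

\begin{lemma}[Filtered subtraction]\label{lem:subtract}
Fix $B_1$. Suppose that $\E_{R\mid A}ZZ^T\preceq B_1I$ and that~\eqref{eq:active} holds with $C_*$ sufficiently large. In time $\poly(d/\tau)$ one can compute a symmetric matrix $G$ such that, with probability at least $1/2$,
\[
 \norm{G-b\,\E_{\nu_-}ZZ^T}_{\rm op}\le b.
\]
\end{lemma}
\begin{proof}
All measures in this proof are restricted to $A$ without renormalization. Put $\zeta=\tau^2$ and $\phi(z)=(1,z\otimes z)$. Let $\widehat R$ and $\widehat S$ be empirical versions of $R$ and $S$ from $m$ draws each, with atoms of mass $1/m$ and $\widehat\alpha/m$, respectively. Solve the semidefinite program
\begin{equation}\label{eq:sdp}
 \text{maximize }W(A)\quad\text{subject to}\quad
 0\le W\le\widehat S,\quad
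 \int\phi\phi^TdW\preceq\int\phi\phi^Td\widehat R+2\zeta I
\end{equation}
to additive accuracy $\zeta$, and return $G=\int zz^T\,d(\widehat R-W)$.

For the analysis, let $S_0=\min\{S,R^+\}$. Then $S-S_0$ and $R^+-S_0$ have mass at most $n$. Tag each draw from $D'$ as good with probability $dS_0/dS$. This writes $\widehat S=\widehat S_0+\widehat S_1$, where $\widehat S_0$ is an empirical version of $S_0$. By~\eqref{eq:borell}, $\int\norm\phi^4dR\le Cd^4$. Since $S_0\le R$, Chebyshev's inequality gives, for $m=\poly(d/\tau)$ and with probability at least $9/10$,
\begin{equation}\label{eq:empirical}
 \norm{\int\phi\phi^Td(\widehat R-R)}_{\rm op}\le\zeta,\quad
 \norm{\int\phi\phi^Td(\widehat S_0-S_0)}_{\rm op}\le\zeta,\quad
 \widehat S_1(A)\le n+\zeta.
\end{equation}
In particular, the empirical integrals of $(u^Tz)^j$ have error at most $\zeta$ for all unit $u$ and $j\in\{0,2,4\}$.

We also need a tail bound. For $j\in\{2,4\}$ and $t_*=C\ell$, inequality~\eqref{eq:borell} gives
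\[
 \int_{t_*}^\infty jt^{j-1}R(|u^Tz|>t)\,dt\le\zeta.
\]
With probability at least $9/10$, every good sample in $A$ has norm at most $C\sqrt d\log(m/\tau)$, and the VC inequality gives $\widehat S_0(|u^Tz|>t)\le S_0(|u^Tz|>t)+C\sqrt{d/m}$ for all $u,t$. For a large polynomial $m$, the tail integral for $\widehat S_0$ is then at most $2\zeta$, uniformly in $u$. Consequently,
\begin{equation}\label{eq:smallmass}
 \int(u^Tz)^j\,d\mu\le C\ell^j\mu(A)+2\zeta
 \qquad\text{whenever }0\le\mu\le R\text{ or }0\le\mu\le\widehat S_0.
\end{equation}

By~\eqref{eq:empirical}, $\widehat S_0$ is feasible in~\eqref{eq:sdp}. Write the solution as $W=\widehat S_0-W_0+W_1$, with $0\le W_i\le\widehat S_i$. Then $W_1(A)\le n+\zeta$, and near-optimality gives $W_0(A)\le n+2\zeta$. Test the matrix constraint on $(0,u\otimes u)$. The measure $R-S_0$ has mass at most $b+n$, so~\eqref{eq:empirical} and~\eqref{eq:smallmass} give
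\[
 \int(u^Tz)^4dW_1\le\int(u^Tz)^4d(R-S_0)+\int(u^Tz)^4dW_0+4\zeta\le C\ell^4b.
\]
By Cauchy--Schwarz, $\int(u^Tz)^2dW_1\le C\ell^2\sqrt{(n+\zeta)b}$. Finally,
\[
 \widehat R-W-b\nu_-=(\widehat R-R)+(S_0-\widehat S_0)+(R^+-S_0)+W_0-W_1.
\]
The integral of $(u^Tz)^2$ against this measure has absolute value at most
\[
 C\ell^2(n+\zeta)+C\ell^2\sqrt{(n+\zeta)b}.
\]
Since $n\le b/(C_*\ell^4)$ and $\zeta\le\tau b$, this is at most $b$ for large $C_*$ and small $\tau$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
The integer $J\ge4$ is fixed in Case 3 below, independently of $\sigma$ and $C_*$. Define $\sigma\in[1/4,1/2)$ by $J^{1-2\sigma}=2$.

Call a partition $A_0,\dots,A_J$, possibly with empty cells, \emph{separating} if
\[
 \nu_+(A_0)\ge1-10^{-6},\qquad\nu_-(A_0)\le1/2.
\]
For such a partition, put $x_i=\nu_+(A_i)$ and $y_i=\nu_-(A_i)$. H\"older's inequality gives
\[
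 \sum_{i=0}^J(x_iy_i)^\sigma\le2^{-\sigma}+J^{1-2\sigma}10^{-6\sigma}<0.91.
\]
When $\xi$ is small in terms of $J$, it follows that
\[
 \frac{\sum_i\Psi(A_i)}{\Psi(A)}
 \le(1-\xi)^{-2\sigma}\sum_i\bigl((x_i+\xi)(y_i+\xi)\bigr)^\sigma\le0.95.
\]
So separating partitions satisfy~\eqref{eq:gain}. We distinguish three cases. The algorithm runs all three constructions and lists all their outputs.

\medskip\noindent\emph{Case 1: $\E_{R\mid A}ZZ^T$ has an eigenvalue above a large constant $B_1$.}
By~\eqref{eq:borell} and Chebyshev's inequality after whitening, $\poly(d)$ samples estimate this matrix within a factor two in the Loewner order, with constant probability. A top unit eigenvector $u$ of the estimate has $\E_{R\mid A}(u^TZ)^2\ge B_1/4$. Let $A_0=A\cap\{|u^Tz|\le2000\}$, and take the two sides of the slab as the other cells. Chebyshev's inequality gives $\nu_+(A_0)\ge1-10^{-6}$. For large $B_1$, Lemma~\ref{lem:elementary}(b) gives $R(A_0\mid A)<1/2$. As $R\mid A$ is a mixture of $\nu_+$ and $\nu_-$, we get $\nu_-(A_0)<1/2$. The partition is separating.

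\medskip\noindent\emph{Case 2: Case 1 fails, and $\E_{\nu_-}ZZ^T$ has an eigenvalue above $B_2=t_1^2+13$.}
Here $t_1$ is a large integer depending on $B_1$. A top unit eigenvector $u$ of the matrix in Lemma~\ref{lem:subtract} satisfies $\E_{\nu_-}(u^TZ)^2\ge t_1^2+11$. If $\nu_-(|u^TZ|>t)\le2t^{-3}$ held for all integers $t\ge t_1$, this moment would be at most
\[
 t_1^2+\sum_{t\ge t_1}2(2t+1)t^{-3}\le t_1^2+10.
\]
Hence, after a possible change of sign, some integer $t\ge t_1$ has $\nu_-(u^TZ>t)\ge t^{-3}$. Put $A_1=A\cap\{u^Tz>t\}$ and $A_0=A\setminus A_1$.

By~\eqref{eq:borell}, both $R(A_1\mid A)$ and $\nu_+(A_1)$ are at most $Ce^{-ct}$. Therefore
\[
 \tau\le b/(a+b)\le Ct^3e^{-ct}.
\]
This gives $t\le C\ell$, so the algorithm can list all choices of $t$ and of the sign. For large $t_1$ it also gives $n\le b\le Ct^3e^{-ct}a$. For large $C_*$ we have $\xi\le t^{-3}/4$. The observable masses of the two cells thus obey
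\[
 \frac{\bar a_0}{\bar a}\le1,\qquad
 \frac{\bar b_0}{\bar b}\le\frac{1-t^{-3}+\xi}{1-\xi}\le1-\frac1{2t^3},\qquad
 \frac{\bar a_1}{\bar a}\le Ct^3e^{-ct},\qquad
 \frac{\bar b_1}{\bar b}\le2.
\]
Since $\sigma\ge1/4$, a large choice of $t_1$ ensures
\[
 \frac{\Psi(A_0)+\Psi(A_1)}{\Psi(A)}
 \le1-\frac1{8t^3}+\bigl(Ct^3e^{-ct}\bigr)^{1/4}\le1-\frac1{16t^3}.
\]
As $t\le C\ell$, this proves~\eqref{eq:gain}.

\medskip\noindent\emph{Case 3: $\E_{\nu_-}ZZ^T\preceq B_2I$.}
Write $K=\Pi^{-1}(K_0)$ in the present coordinates. By~\eqref{eq:core}, $K_0$ contains the ball of radius $r$, and $\nu_+(\frac12K)\ge c$. Since $\nu_+(K)=1$, log-concavity gives $\nu_+((1-2\theta)K)\ge c^{4\theta}$ for $0<\theta\le1/4$. Fix $\theta$ so that this is at least $1-10^{-6}/2$.

The polar body $V=\{v:v^Tz\le1\text{ for all }z\in K\}$ lies in the range of $\Pi$ and in the ball of radius $1/r$. Fix $\omega$ with $4kB_2\omega^2/\theta^2\le1/4$. Then $V$ has an $\omega$-net $v_1,\dots,v_J\in V$, with repetitions allowed, whose size $J\ge4$ depends only on $k$. Fix $\omega'$ with $4JB_2\omega'^2/\theta^2\le10^{-6}/2$. Each $v_i$ is a valid inequality for $\nu_+$. For large $C_*$, Proposition~\ref{prop:valid} applies to $D'\mid A$. With probability at least $d^{-C}$, its $J$ independent runs give $\norm{\widehat v_i-v_i}\le\omega'$ for all $i$. Put
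\[
 A_0=A\cap\{\widehat v_i^Tz\le1-\theta\text{ for all }i\},
\]
and divide the rest of $A$ into $J$ cells according to the first violated inequality.

Let $\mathcal E$ be the event that $|(\widehat v_i-v_i)^TZ|>\theta/2$ for some $i$. By Chebyshev's inequality, it has probability at most $10^{-6}/2$ under both $\nu_+$ and $\nu_-$. Outside $\mathcal E$, every point of $A\cap(1-2\theta)K$ lies in $A_0$. Hence $\nu_+(A_0)\ge1-10^{-6}$.

Now let $z\in A_0\setminus K$ lie outside $\mathcal E$. Some $v\in V$ has $v^Tz>1$, whereas $v_i^Tz\le1-\theta/2$ for all $i$. Taking $v_i$ nearest to $v$ gives $\omega\norm{\Pi z}>\theta/2$. Since $\E_{\nu_-}\norm{\Pi Z}^2\le kB_2$, this has $\nu_-$-probability at most $1/4$. Thus $\nu_-(A_0)\le1/2$, and the partition is separating.
\end{proof}

\section{The learning algorithm}\label{sec:algorithm}
We now apply Proposition~\ref{prop:split} recursively. The potential bounds the size of the tree. Because $\sigma<1/2$, it also bounds the total error in the cells where one class is too light to be analyzed.

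\begin{proposition}[Learning at inverse-polynomial mass]\label{prop:tree}
Let $\eta$ be below a small constant, and suppose that
\[
 \alpha\ge\alpha_0,\qquad|\widehat\alpha-\alpha|\le\eta\alpha,\qquad\TV(D',R\mid K)\le4\eta.
\]
Given $\eta,\alpha_0,\widehat\alpha$ and samples from $R$ and $D'$, one can compute in time $(d/(\eta\alpha_0))^C$ a union of cells $T$ such that, with probability at least $9/10$,
\[
 R(T\triangle K)\le C\eta\log^4\bigl(1/(\eta\alpha_0)\bigr)\,\alpha.
\]
\end{proposition}
\begin{proof}
The hypotheses give $N(\R^d)\le9\eta\alpha$. Define $\tau$ by $\tau^{1-2\sigma}=\eta\alpha_0$, and put $\ell=\log(1/\tau)$ and $\chi=c_*/\ell^3$. For every cell considered, estimate $R(A)$ and $S(A)$ to additive error $\tau^{10}$ from fresh samples. This determines $\Psi(A)$ to error $C\tau^{5/2}$. Starting from the cell $\R^d$, process each cell as follows.
\begin{enumerate}
\item If the estimate of $\min\{\bar a,\bar b\}$ is below $3\tau$, declare $A$ a \emph{light} leaf.
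\item Otherwise run Proposition~\ref{prop:split} independently $d^C\ell$ times. If some listed partition multiplies the estimated potential by at most $1-3\chi/4$, make its cells the children of $A$. If none does, declare $A$ a \emph{stalled} leaf.
\end{enumerate}
Let $T$ be the union of the leaves whose estimates satisfy $S(A)\ge R(A)/2$.

Suppose that all estimates are accurate. A cell reaching step 2 has $\min\{\bar a,\bar b\}\ge2\tau$, and hence $\Psi(A)\ge\tau$. For small $\tau$, every partition satisfying~\eqref{eq:gain} passes the test, and every accepted partition lowers the total potential by at least $\chi\tau/2$. The root has potential at most one. There are therefore at most $2/(\chi\tau)$ splits and at most $\tau^{-2}$ nodes, and
\begin{equation}\label{eq:total}
 \sum_{\text{leaves }A}\Psi(A)\le1.
\end{equation}
We stop the algorithm if it exceeds this node count. By a union bound, with probability at least $9/10$ all estimates are accurate and no cell satisfying~\eqref{eq:active} stalls.

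Assume this event. If a leaf is included in $T$, then $2(a+n)\ge a+b-3\tau^{10}$. If it is excluded, then $2(a-n)\le a+b+3\tau^{10}$. In both cases it contributes at most $\min\{a,b\}+2n+3\tau^{10}$ to $R(T\triangle K)$. A light leaf has $\min\{\bar a,\bar b\}\le4\tau$, so
\[
 \min\{a,b\}\le n+\min\{\bar a,\bar b\}\le n+(4\tau)^{1-2\sigma}\Psi(A).
\]
A stalled leaf violates~\eqref{eq:active}. If it has $\min\{a,b\}<\tau$, then $n>\tau$, because $\min\{\bar a,\bar b\}\ge2\tau$. So every stalled leaf has $\min\{a,b\}\le C_*\ell^4n$. The leaves are disjoint, and summing with~\eqref{eq:total} gives
\[
 R(T\triangle K)\le(C_*\ell^4+3)N(\R^d)+4\tau^{1-2\sigma}+3\tau^8\le C\ell^4\eta\alpha.
\]
Finally, $\ell=\log(1/(\eta\alpha_0))/(1-2\sigma)$.
\end{proof}

A \emph{run at level $\eta$} combines the two stages. Compute $\Omega$ by Theorem~\ref{thm:densify}, and put
\[
 R=P\mid\Omega,\qquad D'=D\mid\Omega,\qquad\alpha_0=\eta^{C+1},
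\]
where $C$ is the exponent in that theorem. Apply Proposition~\ref{prop:tree} for each $\widehat\alpha=(1+\eta)^{-i}$ in $[\alpha_0/2,1]$, and keep every set $\Omega\cap T$ as a candidate.

Suppose that $\TV(D,Q)\le\eta$ for $Q=P\mid K$, and that densification succeeds. Then $\alpha=pQ(\Omega)/P(\Omega)\ge\alpha_0$. Also $R\mid K=Q\mid\Omega$, which is within $\eta$ of $Q$ and, by~\eqref{eq:conditional}, within $4\eta$ of $D'$. One grid value satisfies $|\widehat\alpha-\alpha|\le\eta\alpha$. Let $\eta$ be at most a small constant $\eta_0$. By~\eqref{eq:sets}, with probability at least $1/3$ the run produces a candidate with
\begin{equation}\label{eq:candidate}
 \TV(D,P\mid\widehat K)\le C\eta\log^4(1/\eta),\qquad R(\widehat K)\ge\alpha_0/2.
\end{equation}

\section{Sampling, selection, and confidence}\label{sec:implementation}
\subsection{Sampling from density evaluations}\label{sec:sampling}
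We use the following standard consequence of the log-concave sampling theorems of Lov\'asz and Vempala \cite{lv06,lv07}. Let $g$ be a log-concave function, given by evaluations, that vanishes outside the centered ball of radius $\rho$ and is at least $e^{-H}\sup g$ on the centered ball of radius $r_1$. Then the law with density proportional to $g$ can be sampled to total variation error $\zeta$ in time $\poly(d,\rho/r_1,H,\log(1/\zeta))$.

Let $f$ be the density of $P$ in the coordinates chosen at the start of a run. We abandon the run unless
\begin{equation}\label{eq:check}
 f(0)>0,\qquad f(\pm e_i/20)\ge4^{-d}f(0)\quad(1\le i\le d).
\end{equation}
If $Q$ is normalized, these $2d+1$ points are within Mahalanobis distance $3\sqrt2/40<1/9$ of its mean. In that range a log-concave density is within a factor $2^d$ of its value at the mean \cite[Theorem 5.14]{lv07}. Since $Q$ has density $f\ind_K/p$, the test passes.

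Conversely, suppose that~\eqref{eq:check} holds, and put $r_1=1/(20\sqrt d)$. Log-concavity gives $f\ge4^{-d}f(0)$ on the convex hull of the tested points, which contains the ball of radius $r_1$. The origin lies between any $z\ne0$ and $-r_1z/\norm z$, so
\[
 f(z)\le f(0)\,4^{d\norm z/r_1}.
\]
Thus $R$ and every $P_M$ meet the sampler's hypothesis with $H=\poly(d,\rho)$, independently of $p$. This holds in every run that passes the test, even if its normalization is inaccurate. Take $\zeta$ so small that, except with probability $\delta/4$, all sampler outputs in the entire algorithm can be coupled with exact samples.

\subsection{Selecting a candidate}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each level $\eta=\eta_02^{-i}\ge c\varepsilon^2$, where $i\ge0$, perform $C\log(4/\delta)$ independent runs. If $\OPT\ge\eta_0$, the asserted error bound is trivial for large $C_k$. Otherwise consider the smallest level $\eta$ exceeding $\OPT$. It is at most $2\max\{\OPT,c\varepsilon^2\}$, and some $K\in\cK_{d,k}$ has $\TV(D,P\mid K)\le\eta$. With probability at least $1-\delta/4$, some candidate $K_*$ satisfies~\eqref{eq:candidate}. For small $c$, its error obeys
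\[
 e_*:=\TV(D,P\mid K_*)\le C\OPT\log^4(e/\OPT)+\varepsilon/6.
\]

For each candidate, estimate its mass under the law $R$ of its own run to error $\alpha_0/8$. Discard it if the estimate is below $\alpha_0/4$. Then $K_*$ survives, and each surviving law $Q_i=P\mid K_i$ can be sampled by rejection. If nothing survives, return $\R^d$. Otherwise use the minimum-distance rule \cite{dl01}: estimate
\[
 \Delta_i=\max_j|Q_i(K_j)-D(K_j)|
\]
to error $\varepsilon/4$ for every $i$, and return a set $K_i$ with the smallest estimate. All these estimates hold with probability at least $1-\delta/4$. By the attainment statement after~\eqref{eq:sets},
\[
 \TV(Q_i,P\mid K_*)\le\Delta_i+\Delta_*\le2\Delta_*+\varepsilon/2\le2e_*+\varepsilon/2.
\]
Hence $\TV(D,Q_i)\le3e_*+\varepsilon/2$, as required. The number of candidates and the cost of each are polynomial in $d$, $1/\varepsilon$, and $\log(1/\delta)$.
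\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pu}]
Put $e_0=\eta\log^4(e/(\eta\alpha_0))$. If $e_0$ exceeds a small constant, the empty set meets the bound. Otherwise apply Proposition~\ref{prop:tree} with $R=P$ and $D'=D$, repeating $C\log(4/\delta)$ times for each grid value of $\widehat\alpha$. Select a candidate as above, with $\eta$ in place of $\varepsilon$. No density evaluation is used. The output satisfies $\TV(P\mid\widehat K,P\mid K)\le Ce_0\le1/2$, and~\eqref{eq:sets} converts this into the stated relative error.
\end{proof}

\section{Discussion}
Theorem~\ref{thm:densify} shows that rarity is not a computational obstacle for convex sets of bounded intrinsic dimension. Two moments of the conditional law, known only to constant accuracy, locate the target up to a polynomial factor in mass. The remaining work uses only samples, and its error is charged to the noise cell by cell.

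The logarithmic loss comes entirely from Case 2 of Proposition~\ref{prop:split}, where a light negative class is inferred by subtraction. We do not know whether a polynomial-time algorithm can achieve $O(\OPT)+\varepsilon$. Our hypothesis need not be convex, and our exponents are not explicit because Proposition~\ref{prop:valid} uses compactness. The exponent of $1/\varepsilon$ must grow with $k$, since convex bodies in $\R^k$ have minimax estimation error of order $m^{-2/(k+1)}$ from $m$ uniform points \cite{brunel16}. We leave open a proper learner, an exponent of $d$ independent of $k$, and the analogous problem on the Boolean cube.

\begin{thebibliography}{99}
\small
\bibitem{bk26} K. Balasubramanian and S. Kasiviswanathan. A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728, 2026.
\bibitem{bks15} B. Barak, J. Kelner, and D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. \emph{STOC}, 2015.
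\bibitem{borell74} C. Borell. Convex measures on locally convex spaces. \emph{Arkiv f\"or Matematik} 12, 1974.
\bibitem{brunel16} V.-E. Brunel. Adaptive estimation of convex and polytopal density support. \emph{Probability Theory and Related Fields} 164, 2016.
\bibitem{cds20} C. Canonne, A. De, and R. Servedio. Learning from satisfying assignments under continuous distributions. \emph{SODA}, 2020.
\bibitem{dds15} A. De, I. Diakonikolas, and R. Servedio. Learning from satisfying assignments. \emph{SODA}, 2015.
\bibitem{dl01} L. Devroye and G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{dikm26} I. Diakonikolas, G. Iakovidis, D. Kane, and M. Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264, 2026.
\bibitem{dkklms17} I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Being robust (in high dimensions) can be practical. \emph{ICML}, 2017.
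\bibitem{dkm26} I. Diakonikolas, D. Kane, and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.
\bibitem{dks18} I. Diakonikolas, D. Kane, and A. Stewart. Learning geometric concepts with nasty noise. \emph{STOC}, 2018.
\bibitem{km99} M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. \emph{Journal of Computer and System Sciences} 58, 1999.
\bibitem{ktz19} V. Kontonis, C. Tzamos, and M. Zampetakis. Efficient truncated statistics with unknown truncation. \emph{FOCS}, 2019.
\bibitem{ks17} P. Kothari and D. Steurer. Outlier-robust moment-estimation via sum-of-squares. arXiv:1711.11581, 2017.
\bibitem{lmz24} J. Lee, A. Mehrotra, and M. Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. \emph{FOCS}, 2024.
\bibitem{lz26} S. Li and I. Zadik. Functional inequalities from the fundamental limits of Bayesian estimation. arXiv:2611.05831, 2026.
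\bibitem{ll22} A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. \emph{STOC}, 2022.
\bibitem{lv06} L. Lov\'asz and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. \emph{FOCS}, 2006.
\bibitem{lv07} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms} 30, 2007.
\bibitem{mss16} T. Ma, J. Shi, and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. \emph{FOCS}, 2016.
\bibitem{tropp15} J. Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning} 8, 2015.
\bibitem{zheng26} Z. Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344, 2026.
\end{thebibliography}
\end{document}
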